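# Limits of Sequential Transport with Many Stochastically Monotone Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential transport (ST) builds unit-level counterfactual mediators by composing conditional quantile maps along a directed acyclic graph (DAG). It is known to be consistent for a fixed number $d$ of mediators. We determine how far this guarantee extends as $d$ grows. We consider numerical mediators with positive densities whose conditional laws in the treated group increase stochastically with their parents. Errors are measured through bounded monotone functions of the mediators and averaged over untreated units.

First, an increasing triangular map that reproduces the treated law within $\varepsilon$ in total variation has unit-level error $O(\varepsilon\min\{d,\log(e/\varepsilon)\})$, without any smoothness or sparsity assumption. A chain of mediators shows that this order is exact.

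Second, suppose each mediator has at most $k\ge2$ parents, and the conditional densities are bounded, bounded below by a small constant, and Lipschitz in the parents. With $n$ observations per group, the minimax error on the worst DAG is then $\min\{1,\sqrt d\,n^{-1/(k+2)}\}$, up to logarithmic factors. Kernel ST attains this rate. The lower bound holds for a single mediator and comes from embedding a noise-sensitive monotone circuit in the DAG.

## 1 Introduction

Mediation analysis separates the part of a treatment effect that passes through intermediate variables from the part that does not. At the unit level, this requires a counterfactual value for each mediator. Sequential transport supplies one by preserving conditional ranks along a DAG (Plečko and Meinshausen, 2020; Fernandes Machado et al., 2025). Fernandes Machado et al. (2026) use it to define individual direct and indirect effects, and prove that these can be estimated consistently on a fixed graph.

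That work presents ST as suited to many mediators, and suggests that sparse graphs keep estimation manageable. Its theorems give no rate and do not let $d$ grow. The difficulty is that every estimated map is evaluated at parents that were themselves estimated. Iterating a Lipschitz bound on the conditional quantiles can cost a factor exponential in the depth of the graph. Counterfactual errors can indeed be amplified, as Aalaila et al. (2025) observe numerically in chaotic systems.

We study this question when, among the treated, raising a mediator's parents makes that mediator stochastically larger. This describes mediators that reinforce one another. It differs from monotonicity in the *noise*, which is used to identify counterfactuals from an exactly known distribution (Javaloy et al., 2023). We ask what an *approximately* known distribution determines, and how much data is needed.

Several results on triangular maps are related. Bogachev et al. (2005) show that these maps depend continuously on the measures in total variation. Irons et al. (2022) and Wang and Marzouk (2022) obtain statistical rates for smooth densities in fixed dimension. Cheridito and Eckstein (2023) bound the effect of perturbing Lipschitz structural equations. The closest dimension-free bounds control a triangular map by relative entropy when the target is Gaussian or uniformly log-concave (Talagrand, 1996; Bogachev et al., 2005; Baptista et al., 2024). We assume an order condition instead of convexity, and need closeness only in total variation.

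A second line of work concerns couplings that respect the order of the variables. Acciaio et al. (2025) prove that the best such coupling makes two entire paths disagree with probability at most $(2d-1)\varepsilon$, where $\varepsilon$ is their total variation distance, and that this factor is sharp. For monotone targets and monotone outcomes, we replace the factor of order $d$ by $\log(e/\varepsilon)$, and we do so for the ST coupling itself.

**Contributions.** Under stochastic monotonicity of the treated law, we prove the following.

- **The exact modulus of stability.** A distributional error $\varepsilon$ causes a mean unit-level error of order at most $\varepsilon\min\{d,\log(e/\varepsilon)\}$ in any bounded monotone outcome. An example attains this order for all $d$ and $\varepsilon$.
- **A rate for kernel ST.** For conditional densities that are bounded above and below and Lipschitz in at most $k$ parents, the error is at most $\sqrt d\,n^{-1/(k+2)}$ up to logarithms, whatever the depth.
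- **A matching lower bound.** For $k\ge2$ and suitable absolute constants in these regularity conditions, no estimator improves on this rate on every DAG by more than logarithmic factors.

Three borrowed ideas enter the proofs. Taking maxima and minima of monotonically coupled variables is the device behind the transport proof of the four functions theorem by Gozlan et al. (2019). The noise-sensitive function is the recursive majority with growing arities of Mossel and O'Donnell (2003). Its implementation by noisy mediators uses the multiplexing of von Neumann (1956) and the amplifier of Valiant (1984).

Section 2 fixes notation. Section 3 treats stability, Section 4 treats estimation, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Sequential transport on a mediator DAG

### 2.1 Notation

Let $\boldsymbol X=(X_1,\dots,X_d)\in[0,1]^d$ be the mediators, numbered in a topological order of a DAG $\mathcal G$. Let $\boldsymbol Z_j$ be the parents of $X_j$, and let $\nu_a$ be the law of $\boldsymbol X$ in treatment group $a\in\{0,1\}$. Vectors are ordered coordinatewise.

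Call a law $\nu$ *regular* if it has a positive density. Write this density as a product of positive conditional densities $p_j(x_j\mid\boldsymbol x_{<j})$, with distribution functions $F_j$ and quantile functions $Q_j$. The recursion
$$x_j=Q_j(u_j\mid\boldsymbol x_{<j}),\qquad j=1,\dots,d,$$
defines a bijection $\boldsymbol x=\Phi_\nu(\boldsymbol u)$ that sends the uniform law to $\nu$. We call $\boldsymbol u$ the *ranks* of $\boldsymbol x$. When $\nu$ factorizes along $\mathcal G$, only the parents appear in the conditioning.

The population ST counterfactual of an untreated unit $\boldsymbol x$ is
$$\boldsymbol x^\dagger=T(\boldsymbol x),\qquad T=\Phi_{\nu_1}\circ\Phi_{\nu_0}^{-1}.$$

Call $\nu$ *monotone* if every $Q_j(u\mid\cdot)$ is nondecreasing. Such laws are also called conditionally increasing in sequence. For instance, the equations $X_j=g_j(\boldsymbol Z_j,e_j)$ with independent noises give a monotone law whenever each $g_j$ is nondecreasing in $\boldsymbol Z_j$. If $\nu$ is monotone, then $\Phi_\nu$ is nondecreasing, by induction on $j$.

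### 2.2 Unit-level effects and their error

With $\mu_a(\boldsymbol x)=\mathbb E[Y\mid A=a,\boldsymbol X=\boldsymbol x]$, the indirect, direct and total effects are
$$\delta^\dagger=\mu_0(\boldsymbol x^\dagger)-\mu_0(\boldsymbol x),\qquad \zeta^\dagger=\mu_1(\boldsymbol x^\dagger)-\mu_0(\boldsymbol x^\dagger),\qquad \tau^\dagger=\delta^\dagger+\zeta^\dagger .$$

Let $\mathcal M$ be the set of measurable nondecreasing functions $f:[0,1]^d\to[0,1]$. We measure the error of a map $S$ by
$$\Delta(S)=\sup_{f\in\mathcal M}\mathbb E\,\bigl|f(S(\boldsymbol X))-f(T(\boldsymbol X))\bigr|,\qquad \boldsymbol X\sim\nu_0 .$$
The absolute value is inside the expectation, so errors on different units cannot cancel.

Every coordinate belongs to $\mathcal M$. If $\mu_0,\mu_1\in\mathcal M$, using $S$ instead of $T$ changes $\delta^\dagger$, $\zeta^\dagger$ and $\tau^\dagger$ by at most $\Delta(S)$, $2\Delta(S)$ and $\Delta(S)$ in mean absolute value. Differences of bounded monotone functions are covered by linearity. Estimating the regressions adds at most $2\max_a\|\widehat\mu_a-\mu_a\|_\infty$.

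## 3 Stability of unit-level counterfactuals

### 3.1 Setting and assumptions

We assume the following throughout.

**(A1)** The laws $\nu_0$ and $\nu_1$ are regular and factorize along $\mathcal G$.

**(A2)** The law $\nu_1$ is monotone.

The graph may be complete, and $\nu_0$ need not be monotone.

A *candidate* is a triangular map $S$ whose $j$th component is strictly increasing in $x_j$, and whose image law $\nu'=S_\#\nu_0$ is regular. Such a map preserves conditional ranks, so $S=\Phi_{\nu'}\circ\Phi_{\nu_0}^{-1}$ almost everywhere. The law $\nu'$ need not be monotone or factorize along $\mathcal G$.

For laws with densities $p$ and $p'$, write $\mathrm{TV}=\frac12\int|p-p'|$ and $\mathrm H^2=\int(\sqrt p-\sqrt{p'})^2$.

### 3.2 From distributional fit to unit-level accuracy

The main step bounds the unit-level error by a running likelihood ratio.

**Lemma 3.1 (Maximal inequality).** *Assume (A1)–(A2) and let $S$ be a candidate. Let $M_j$ be the ratio of the densities of the first $j$ coordinates under $\nu_1$ and under $\nu'$, evaluated at $S(\boldsymbol X)$. Put $M^*=\max_j|M_j-1|$. Then, for an absolute constant $C$,*
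$$\Delta(S)\le C\,\mathbb E\min\{1,M^*\}.$$

**Theorem 3.1 (Dimension-free stability).** *Assume (A1)–(A2). Let $S$ be a candidate and $\varepsilon=\mathrm{TV}(S_\#\nu_0,\nu_1)$. For an absolute constant $C$,*
$$\Delta(S)\le C\varepsilon\min\{d,\log(e/\varepsilon)\}\qquad\text{and}\qquad \Delta(S)\le C\,\mathrm H(S_\#\nu_0,\nu_1).$$

Guarantees for density estimation therefore transfer to individual effects.

**Corollary 3.1 (Plug-in transport).** *Assume (A1)–(A2). Let $\widehat\nu_0,\widehat\nu_1$ be regular and $S=\Phi_{\widehat\nu_1}\circ\Phi_{\widehat\nu_0}^{-1}$. The first bound of Theorem 3.1 holds with $\varepsilon=\min\{1,\sum_a\mathrm{TV}(\widehat\nu_a,\nu_a)\}$, and $\Delta(S)\le C\sum_a\mathrm H(\widehat\nu_a,\nu_a)$.*

This also quantifies the sensitivity of ST to omitted edges, a limitation raised by Fernandes Machado et al. (2026). Population ST on a subgraph of $\mathcal G$ is the plug-in map in which $\widehat\nu_a$ is the product of the conditionals of $\nu_a$ given the retained parents.

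### 3.3 The logarithm is necessary

**Theorem 3.2 (Sharpness).** *Let $d\ge1$ and $0<\varepsilon<1$, and let $\mathcal G$ be the chain $X_1\to\dots\to X_d$. There are regular monotone laws $\nu_1,\nu'$ factorizing along $\mathcal G$, with $\mathrm{TV}(\nu_1,\nu')\le\varepsilon$, such that for every regular $\nu_0$ the candidate $S=\Phi_{\nu'}\circ\Phi_{\nu_0}^{-1}$ satisfies*
$$\mathbb E\,|S_d(\boldsymbol X)-T_d(\boldsymbol X)|\ge\tfrac1{42}\,\varepsilon\min\{d,\log(e/\varepsilon)\}.$$

In the example, a fraction $\varepsilon$ of the treated population is replaced by a single type of unit. To make room for this type, the transport displaces a new fraction of order $\varepsilon$ at each of the first $\log(1/\varepsilon)$ or so mediators.

**Remark (Role of monotonicity).** Without (A2), no dimension-free bound is possible. Take $m\ge3$ independent mediators, each uniform within each half of $[0,1]$. Give the upper half probability $1/2$ under $\nu_1$ and $1/2+1/m$ under $\nu'$. Let one further mediator record, with small noise, the parity of the number of upper halves. Then $\mathrm{TV}(\nu_1,\nu')=O(m^{-1/2})$. Under common ranks, however, the two parities differ with probability tending to $(1-e^{-2})/2$.

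## 4 Minimax rates on sparse DAGs

### 4.1 Setting and assumptions

We add two assumptions.

**(A3)** The conditional densities satisfy $c\le p_{a,j}(x\mid\boldsymbol z)\le\Lambda$ with $c>0$, and $|p_{a,j}(x\mid\boldsymbol z)-p_{a,j}(x\mid\boldsymbol z')|\le\Lambda\|\boldsymbol z-\boldsymbol z'\|_\infty$.

**(A4)** The DAG is known, and each mediator has at most $k$ parents. We observe independent samples of size $n\ge3$ from $\nu_0$ and $\nu_1$. The unit to be transported is a new draw from $\nu_0$.

Under (A3), both groups have full support and the conditional quantiles are Lipschitz in the parents. The overlap and regularity conditions that Fernandes Machado et al. (2026) impose on numerical mediators thus hold, with constants independent of $d$.

Put $\ell=\log(nd)$ and $h=(\ell/n)^{1/(k+2)}$. Let $\widehat F_{a,j}(\cdot\mid\boldsymbol z)$ be the empirical distribution function of $X_j$ among the observations of group $a$ with $\|\boldsymbol Z_j-\boldsymbol z\|_\infty\le h$. If there are none, use the uniform distribution function. Let $\widehat Q_{a,j}$ be its generalized inverse in $[0,1]$. Kernel ST returns $\boldsymbol x^\star=\widehat T(\boldsymbol x)$, where
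$$x_j^\star=\widehat Q_{1,j}\bigl(\widehat F_{0,j}(x_j\mid\boldsymbol z_j)\,\big|\,\boldsymbol z_j^\star\bigr)$$
and $\boldsymbol z_j^\star$ denotes the transported parents. This is their kernel estimator with a box kernel. It does not enforce monotonicity.

### 4.2 Accuracy of kernel sequential transport

**Theorem 4.1 (Upper bound).** *Under (A1)–(A4), for a constant $C=C(k,c,\Lambda)$,*
$$\mathbb E\,\Delta(\widehat T)\le C\sqrt{d\log n}\,\Bigl(\frac{\log(nd)}n\Bigr)^{1/(k+2)}.$$
*If also $k(1-c)<1$, which always holds for $k=1$, then*
$$\max_j\mathbb E|x_j^\star-x_j^\dagger|\le C\Bigl(\frac{\log(nd)}n\Bigr)^{1/(k+2)}.$$

### 4.3 A lower bound for all estimators

The second bound might suggest that the factor $\sqrt d$ can always be removed for a single mediator. Estimation errors at different nodes have unrelated signs, and might be expected to average out. We show that a monotone DAG can amplify them.

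Let $\xi$ be a uniform Boolean vector, and obtain $\xi'$ by flipping each bit independently with probability $\rho\le1/2$. The *noise sensitivity* of a Boolean function $g$ is $\mathrm{NS}_\rho(g)=\mathbb P(g(\xi)\ne g(\xi'))$. The next lemma restates the construction of Mossel and O'Donnell (2003) with a bound on circuit size and for all noise levels.

**Lemma 4.1 (Sensitive circuits).** *There are absolute constants $C$ and $r_0$ such that, for every integer $s\ge1$, some circuit $g$ of binary AND and OR gates has at most $C3^ss^{10}$ inputs and gates and satisfies*
$$\mathrm{NS}_\rho(g)\ge\min\{1/r_0,\;3^{s/2}\rho\}\qquad\text{for all }\rho\le1/2 .$$

**Theorem 4.2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $c\le c_0$ and $\Lambda\ge18$. For all $n\ge3$ and $d\ge k+1$, there is a DAG on $d$ mediators, each with at most $k$ parents, on which*
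$$\inf_{\widehat x_d}\ \sup_{(\nu_0,\nu_1)}\mathbb E\,|\widehat x_d-x_d^\dagger|\ \ge\ c_k\min\Bigl\{1,\frac{\sqrt d\;n^{-1/(k+2)}}{\log^6(nd)}\Bigr\}.$$
*The infimum is over all estimators under (A4), the supremum is over pairs satisfying (A1)–(A3), and $c_k>0$ depends only on $k$.*

*The bound persists when $\nu_0$ is known to be uniform and $Y=X_d$ is known. It therefore also applies to estimating $\delta^\dagger$ and $\tau^\dagger$.*

Together, the two theorems locate the number of mediators that can be handled.

**Corollary 4.1 (Consistency threshold).** *Fix $k\ge2$, $c\le c_0$ and $\Lambda\ge18$, and let $d=\lfloor n^\alpha\rfloor$. Consider the largest mean error of a counterfactual mediator, over all DAGs and laws satisfying (A1)–(A4).*

- *If $\alpha<2/(k+2)$, this error tends to zero for kernel ST.*
- *If $\alpha>2/(k+2)$, it stays bounded away from zero for every estimator.*

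## 5 Discussion

### 5.1 Interpretation and limitations

The results concern the ST estimand. Reading it causally requires the same identifying assumptions as in Fernandes Machado et al. (2026). Our errors are averages over untreated units, and we do not treat the simplex transport of categorical mediators.

The modulus in Section 3 is exact up to absolute constants. The bounds in Section 4 differ by powers of $\log(nd)$, which we have not optimized. The hard DAG depends on $n$ and $d$, and particular graphs can be much easier. The second part of Theorem 4.1 shows that Theorem 4.2 would be false for $k=1$, and also for $c$ close to one.

### 5.2 Concluding remarks

For monotone mediators, fitting the distributions is enough to recover individual effects in bounded monotone outcomes, in any dimension. Sparsity nevertheless leaves a statistical price for each added mediator. With two parents per node, the worst graphs require a sample size of order $d^2$ up to logarithms, even for one counterfactual mediator. Kernel ST already works at that sample size.

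## A Mathematical background

Besides the inequalities of Bernstein, Chernoff and Hoeffding, we use the following standard facts.

**Martingales.** For a martingale $(m_j)$ with $m_0=0$, the quantities $\mathbb E\max_j|m_j|$ and $\mathbb E\bigl(\sum_j(m_j-m_{j-1})^2\bigr)^{1/2}$ are within absolute constant factors of each other (Davis, 1970). For any martingale, Doob's inequality gives $\mathbb P(\max_{j\le d}|m_j|\ge t)\le\mathbb E|m_d|/t$.

**Distances** (Tsybakov, 2009, Chapter 2). We have $\mathrm{TV}\le\mathrm H$ and $\mathrm{TV}^2\le\mathrm{KL}/2$. The squared Hellinger distance is subadditive over product measures. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$.

**Boolean functions** (O'Donnell, 2014, Chapter 2). On $[0,1/2]$, the map $\rho\mapsto\mathrm{NS}_\rho(g)$ is nondecreasing and at most $1/2$. Write $g\circ g'$ for $g$ applied to copies of $g'$ on disjoint inputs. If $g'$ is balanced, independence of the copies gives
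$$\mathrm{NS}_\rho(g\circ g')=\mathrm{NS}_{\mathrm{NS}_\rho(g')}(g).\tag{1}$$
The majority $\mathrm{Maj}_r$ of an odd number $r$ of bits can be computed with $O(r\log^2r)$ binary AND and OR gates, using the sorting network of Batcher (1968).

## B Proofs of theoretical results

Constants denoted $C$ may change from line to line.

### B.1 Proof of Lemma 3.1

*Passing to ranks.* The vector $\boldsymbol U=\Phi_{\nu_0}^{-1}(\boldsymbol X)$ is uniform. Put $\boldsymbol X'=S(\boldsymbol X)=\Phi_{\nu'}(\boldsymbol U)$ and $\boldsymbol V=\Phi_{\nu_1}^{-1}(\boldsymbol X')$. Use primes for the conditionals of $\nu'$. Then $V_j=G_j(U_j)$, where
$$G_j=F_{1,j}(\cdot\mid\boldsymbol X'_{<j})\circ Q'_j(\cdot\mid\boldsymbol X'_{<j}).$$
Given $\boldsymbol U_{<j}$, this is an increasing absolutely continuous bijection of $[0,1]$. Its derivative at $U_j$ is almost surely
$$L_j=\frac{p_{1,j}(X'_j\mid\boldsymbol X'_{<j})}{p'_j(X'_j\mid\boldsymbol X'_{<j})}.$$
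Thus $M_j=L_1\cdots L_j$ is a martingale for the filtration $\mathcal F_j=\sigma(U_1,\dots,U_j)$, with $M_0=1$.

Fix $f\in\mathcal M$. By (A2), $g=f\circ\Phi_{\nu_1}$ belongs to $\mathcal M$. Therefore
$$|f(S(\boldsymbol X))-f(T(\boldsymbol X))|=|g(\boldsymbol V)-g(\boldsymbol U)|\le g(\boldsymbol U\vee\boldsymbol V)-g(\boldsymbol U\wedge\boldsymbol V).\tag{2}$$

*The two envelopes.* The map $u\mapsto\max\{u,G_j(u)\}$ is also an increasing absolutely continuous bijection of $[0,1]$. Its derivative at $U_j$ is almost surely $1+I_j(L_j-1)$, where $I_j=\mathbf 1\{V_j>U_j\}$. Hence
$$N_j=\prod_{i\le j}\bigl(1+I_i(L_i-1)\bigr)$$
is a nonnegative martingale with $N_0=1$.

Changing variables in $u_d,u_{d-1},\dots,u_1$ in turn gives $\mathbb E[g(\boldsymbol U\vee\boldsymbol V)N_d]=\mathbb E\,g(\boldsymbol U)$. Since $0\le g\le1$ and $\mathbb EN_d=1$,
$$|\mathbb E\,g(\boldsymbol U\vee\boldsymbol V)-\mathbb E\,g(\boldsymbol U)|\le\mathbb E(1-N_d)_+ .\tag{3}$$
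The same holds for $\boldsymbol U\wedge\boldsymbol V$ with $I_j=\mathbf 1\{V_j<U_j\}$. The rest of the proof applies to both choices.

*Comparing the martingales.* Let $\sigma$ be the first index with $|M_j-1|>1/2$, or $d$ if there is none. Let $\sigma'$ be the first index $j\le\sigma$ with $N_j>2$, or $\sigma$ if there is none. For $j\le\sigma'$ we have $N_{j-1}\le2$ and $M_{j-1}\ge1/2$, so
$$|N_j-N_{j-1}|\le2|L_j-1|\le4|M_j-M_{j-1}|.$$
Applying Davis's inequality to both stopped martingales gives
$$\mathbb E\max_{j\le\sigma'}|N_j-1|\le C\,\mathbb E\max_{j\le\sigma}|M_j-1|.$$
The maximum on the right is at most $\min\{1,M^*\}+|M_\sigma-1|$. Moreover,
$$\mathbb E|M_\sigma-1|\le\mathbb E|M_d-1|=2\,\mathbb E(1-M_d)_+\le2\,\mathbb E\min\{1,M^*\}.$$
Finally,
$$(1-N_d)_+\le\mathbf 1\{M^*>1/2\}+\max_{j\le\sigma'}|N_j-1|.$$
Indeed, if $M^*\le1/2$, then either $\sigma'=d$ or the maximum exceeds one. The indicator is at most $2\min\{1,M^*\}$. So $\mathbb E(1-N_d)_+\le C\,\mathbb E\min\{1,M^*\}$, and (2)–(3) finish the proof. ∎

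### B.2 Proof of Theorem 3.1 and Corollary 3.1

We have $\mathbb E|M_j-1|\le\mathbb E|M_d-1|=2\varepsilon$, so $\mathbb EM^*\le2d\varepsilon$. By Doob's inequality,
$$\mathbb E\min\{1,M^*\}\le\int_0^1\min\{1,2\varepsilon/t\}\,dt\le2\varepsilon\log(e/\varepsilon).$$

For the Hellinger bound, put $D=|\sqrt{M_d}-1|$, so that $\mathbb ED^2=\mathrm H^2$. Let $\Gamma=\max_j\mathbb E[D^2\mid\mathcal F_j]$. From $|M_d-1|\le D^2+2D$ and Jensen's inequality, $M^*\le\Gamma+2\sqrt\Gamma$. Hence $\min\{1,M^*\}\le3\sqrt\Gamma$. Doob's inequality gives
$$\mathbb E\sqrt\Gamma\le\int_0^\infty\min\{1,\mathrm H^2/t^2\}\,dt=2\mathrm H.$$
Lemma 3.1 now yields the theorem.

In the corollary, $S_\#\widehat\nu_0=\widehat\nu_1$. Since $\nu_0$ and $\widehat\nu_0$ are equivalent measures, $S_\#\nu_0$ is regular, so $S$ is a candidate. Applying a map does not increase total variation, so
$$\mathrm{TV}(S_\#\nu_0,\nu_1)\le\mathrm{TV}(\nu_0,\widehat\nu_0)+\mathrm{TV}(\widehat\nu_1,\nu_1).$$
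The same holds for $\mathrm H$. It remains to note that $\varepsilon\log(e/\varepsilon)$ increases on $[0,1]$. ∎

### B.3 Proof of Theorem 3.2

We first allow the densities to vanish. Give $x$ the state $-1$, $0$ or $1$ according to the third of $[0,1]$ that contains it. Put $J_{-1}=[0,\frac15]$, $J_0=[\frac25,\frac35]$ and $J_1=[\frac45,1]$.

Define a chain, started from state $0$, as follows.

- From state $\pm1$, the next mediator is uniform on $J_{\pm1}$.
- From state $0$ at step $t$, it is uniform on $J_0$ with probability $b_t$, and uniform on $J_{-1}\cup J_1$ otherwise.

These kernels increase stochastically with the state.

For $\nu_1$, take $b_t=1/2$. For $\nu'$, put $a_t=(1-\varepsilon)2^{-t}+\varepsilon$ and take
$$b'_t=\frac{a_t}{a_{t-1}}=\frac12+\frac{\varepsilon}{2a_{t-1}}.$$
Then $\nu'=(1-\varepsilon)\nu_1+\varepsilon\,\mathrm{Unif}(J_0^d)$, so $\mathrm{TV}(\nu_1,\nu')=\varepsilon(1-2^{-d})<\varepsilon$.

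The vectors $T(\boldsymbol X)$ and $S(\boldsymbol X)$ are these two chains run with the same uniform ranks. A chain in state $0$ stays there when $|U_t-1/2|<b_t/2$. Since $b_t'\ge1/2$, the second chain is in state $0$ whenever the first is.

Let $E_t$ be the event that the first chain leaves state $0$ at step $t$ while the second stays. These events are disjoint. If $2^{t-1}\varepsilon\le1$, then $a_{t-1}\le2\cdot2^{-(t-1)}$, and so
$$\mathbb P(E_t)=2^{-(t-1)}\frac{\varepsilon}{2a_{t-1}}\ge\frac\varepsilon4 .$$

On $E_t$, the final state of the first chain is already fixed at $\pm1$. By symmetry, the final state of the second has conditional mean zero given $U_1,\dots,U_t$. The two final states therefore differ by at least one in conditional mean absolute value. The final mediators differ by at least one fifth of the difference between their states. Thus
$$\mathbb E|S_d-T_d|\ge\frac\varepsilon{20}\min\{d,\,1+\lfloor\log_2(1/\varepsilon)\rfloor\}\ge\frac\varepsilon{40}\min\{d,\log(e/\varepsilon)\}.$$

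To obtain regular laws, mix every kernel with the uniform law, with weight $\gamma$. This preserves monotonicity and moves each joint law by at most $d\gamma$ in total variation. As $\gamma\to0$, each conditional quantile converges, at all but finitely many ranks, to a point in the interior of one of the three intervals. The kernels depend on the parent only through its state. By induction, both chains therefore converge almost surely. Bounded convergence gives the claim for small $\gamma$. ∎

### B.4 Proof of Theorem 4.1

Constants may depend on $k,c,\Lambda$. We may assume that $h$ is smaller than such a constant, since otherwise the bounds are trivial.

*Window counts.* Each mediator can be simulated by drawing a uniform variable with probability $c$, and using the residual kernel otherwise. Any set of at most $k$ mediators therefore has joint density at least $c^k$.

Partition each parent space into cubes of side $1/\lceil1/h\rceil$. Each cube has expected count at least $n(ch/2)^k=(c/2)^k\ell/h^2$, and every kernel window contains a cube. By Chernoff's inequality and a union bound, with probability at least $1-C/n$ every window contains at least $\ell/(Ch^2)$ observations.

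*Distribution functions.* Fix a group and a mediator, and condition on its observed parents. The windows select at most $(n+1)^{2k}$ different subsets of observations. Put $\bar x=\min\{x,1-x\}$. The indicators $\mathbf 1\{X_j\le x\}$ are conditionally independent across observations, with variances at most $\Lambda\bar x$.

Apply Bernstein's inequality to each subset and each $x\in\{0,1/n,\dots,1\}$, and take a union bound that includes all groups and mediators. With probability at least $1-C/n$, every $\widehat F$ is within $C(h\sqrt{\bar x}+h^2)$ of its conditional mean. Monotonicity in $x$ and $1/n\le h^2$ extend this to all $x$.

By (A3), the bias is at most $\Lambda h\bar x$, and $\bar x\le2F(1-F)/c$. So, simultaneously for all $a,j,x,\boldsymbol z$,
$$|\widehat F-F|\le C\bigl(h\sqrt{F(1-F)}+h^2\bigr).$$
Treating $F\ge h^2$ and $F<h^2$ separately gives $|\widehat F^{1/2}-F^{1/2}|\le Ch$. The same holds for $1-\widehat F$ and $1-F$. With $\theta(u)=\arcsin\sqrt u$, these are bounds on the sine and cosine of $\theta$. Therefore
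$$|\theta(\widehat F)-\theta(F)|\le Ch.\tag{4}$$
Fix samples for which (4) holds. The remaining samples contribute at most $C/n$ to the risk.

*Envelopes.* For the new unit, put $\boldsymbol U=\Phi_{\nu_0}^{-1}(\boldsymbol X)$ and $\boldsymbol V=\Phi_{\nu_1}^{-1}(\boldsymbol x^\star)$. By the definition of a generalized inverse,
$$\widehat F_{1,j}(x_j^\star-\mid\boldsymbol z_j^\star)\le\widehat F_{0,j}(X_j\mid\boldsymbol Z_j)\le\widehat F_{1,j}(x_j^\star\mid\boldsymbol z_j^\star).$$
Since $F_{1,j}$ is continuous in $x$, (4) gives $|\theta(V_j)-\theta(U_j)|\le\eta$ for all $j$, where $\eta=Ch$.

Define $U_j^\pm$ by $\theta(U_j^\pm)=\theta(U_j)\pm\eta$, truncated to $[0,\pi/2]$. Both $\boldsymbol U$ and $\boldsymbol V$ lie between $\boldsymbol U^-$ and $\boldsymbol U^+$. By (A2), for every $f\in\mathcal M$,
$$\mathbb E|f(\boldsymbol x^\star)-f(\boldsymbol x^\dagger)|\le\mathbb Ef(\Phi_{\nu_1}(\boldsymbol U^+))-\mathbb Ef(\Phi_{\nu_1}(\boldsymbol U^-)).\tag{5}$$

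The variables $\theta(U_j)$ are independent, with density $\sin2t$ on $[0,\pi/2]$. Compare this density with its translate by $\eta$. The points within $2\eta$ of an endpoint contribute $O(\eta^2)$ to the squared Hellinger distance. Elsewhere, the squared derivative of $\sqrt{\sin2t}$ is at most $1/\sin2t$. The squared distance is therefore at most $C\eta^2\log(1/\eta)$, and truncation cannot increase it.

By subadditivity, the laws of $\boldsymbol U^\pm$ are within $C\eta\sqrt{d\log(1/\eta)}$ of the uniform law in total variation. Together with (5), this proves the first bound.

*The case $k(1-c)<1$.* The density $\sin2t$ has bounded variation, so each $U_j^\pm$ is within $C\eta$ of uniform in total variation. The law of $\Phi_{\nu_1}(\boldsymbol U^\pm)$ thus factorizes along $\mathcal G$, with kernels within $C\eta$ of those of $\nu_1$. Also, two kernels of $\nu_1$ at the same node are within $1-c$ of each other.

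Couple this law with $\nu_1$, using a maximal coupling at each node in turn. The disagreement probabilities satisfy
$$e_j\le C\eta+(1-c)\sum_{i\text{ parent of }j}e_i .$$
By induction, $e_j\le C\eta/(1-k(1-c))$. Now apply (5) with $f(\boldsymbol x)=x_j$. ∎

### B.5 Proof of Lemma 4.1

Let $r\ge3$ be odd and $\rho\le1/r$. The probability that exactly one bit flips while the others are tied is
$$r\rho(1-\rho)^{r-1}\binom{r-1}{(r-1)/2}2^{-(r-1)}\ge\frac{r\rho}{e\sqrt{2r}}\ge\frac{\sqrt r\,\rho}4 .$$
By monotonicity in $\rho$, for all $\rho\le1/2$,
$$\mathrm{NS}_\rho(\mathrm{Maj}_r)\ge\tfrac14\sqrt r\,\min\{\rho,1/r\}.\tag{6}$$

Let $g_0$ be the identity on one bit, and let $g_s=g_{\lfloor s/2\rfloor}\circ\mathrm{Maj}_r$ with $r=3^{\lceil s/2\rceil}$. The function $g_s$ is balanced and has $3^s$ inputs. Let $b(s)$ be the number of binary digits of $s$, with $b(0)=0$. We claim that
$$\mathrm{NS}_\rho(g_s)\ge8^{-b(s)}\min\{1,3^{s/2}\rho\}.$$
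This is clear for $s=0$. For $s\ge1$, the induction hypothesis, (1) and (6) give the lower bound
$$8^{1-b(s)}\min\Bigl\{1,\frac{3^{s/2}\rho}4,\frac{3^{s/2}}{4r}\Bigr\}.$$
The last entry is at least $1/(4\sqrt3)>1/8$, which proves the claim. Note that $8^{b(s)}\le(2s)^3$.

Put $r_0=4^8+1$. By (6), $\mathrm{NS}_\rho(\mathrm{Maj}_{r_0})\ge\min\{1/r_0,\,r_0^{3/8}\rho\}$. Place $t$ levels of $\mathrm{Maj}_{r_0}$ above copies of $g_s$, where $t$ is the least integer with $r_0^t\ge(2s)^8$. Then $r_0^{3t/8}\ge(2s)^3$, so (1) gives the stated sensitivity.

The result is a tree of majorities with $O(3^ss^8)$ leaves. Its arities sum to $O(3^ss^8)$, and each has logarithm $O(s)$. Sorting networks implement it with $O(3^ss^{10})$ gates. ∎

### B.6 Proof of Theorem 4.2

We construct many independent mechanisms that are hard to estimate, turn their outputs into bits, and feed the bits to the circuit of Lemma 4.1. The DAG is random at first and is fixed at the end. Take $\nu_0$ uniform, so that the new unit equals its rank vector $\boldsymbol U$.

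**Step 1: noisy gates.** Let $\varphi(a)=(2a-a^2)^2$. This function increases on $[0,1]$, and
$$\varphi(a)-a=a(a-1)(a^2-3a+1).$$
Its only interior fixed point is $(3-\sqrt5)/2\in(0.3,0.5)$. Its iterates tend to $0$ below that point and to $1$ above it. Fix $D\ge1$ such that $\varphi^{\circ D}(0.3)<0.05$ and $\varphi^{\circ D}(0.5)>0.95$. Put $\gamma=c_0=4^{-D}/20$.

For $w\in[0,1]$, let $K_w$ be the law with density
$$\gamma+3(1-\gamma)\bigl[(1-w)\mathbf 1_{[0,1/3]}+w\mathbf 1_{[2/3,1]}\bigr].$$
It is affine and stochastically increasing in $w$. Let $\psi(x)=\min\{1,\max\{0,3x-1\}\}$. The mean of $\psi$ under $K_w$ is $\gamma/2+(1-\gamma)w$, which is within $\gamma/2$ of $w$.

Every root below will be uniform. Every other mediator will have kernel $K_{w(\boldsymbol z)}$, where $w$ is nondecreasing and $6$-Lipschitz in the sup norm. Hence (A1)–(A3) hold with constants $c_0$ and $18$.

A *bundle* is a list of $R$ mediators, with repetitions allowed. Its *level* is the average of their $\psi$-values. An *operation* on two bundles, which may coincide, creates a bundle of $R$ new mediators. Each new mediator independently picks one parent uniformly from each of the two bundles. If the parents have $\psi$-values $y$ and $y'$, it uses $w=yy'$ in an AND operation and $w=y+y'-yy'$ in an OR operation.

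For input levels $a$ and $a'$, the ideal output level is $aa'$ or $a+a'-aa'$, respectively. Say that the operation *fails* if the actual level differs from this by more than $\gamma$. Given everything earlier, the new $\psi$-values are independent, and their mean is within $\gamma/2$ of the ideal level. By Hoeffding's inequality, the failure probability is at most $2e^{-R\gamma^2/2}$. This probability is over both the choice of parents and the ranks.

**Step 2: restoring and reading bits.** An *amplifier* repeats the following $D$ times: OR the current bundle with itself, then AND the result with itself. Each of these $2D$ operations acts ideally on levels by a $2$-Lipschitz map. Without failures, level $a$ is therefore sent to within $4^D\gamma=0.05$ of $\varphi^{\circ D}(a)$. The *dual amplifier* exchanges AND and OR. Without failures:

- the amplifier sends $[0,0.3]$ into $[0,0.1]$ and $[0.5,1]$ into $[0.9,1]$;
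- the dual sends $[0,0.5]$ into $[0,0.1]$ and $[0.7,1]$ into $[0.9,1]$.

A bundle *encodes* a bit if its level is within $0.1$ of that bit. A successful operation on encoding bundles gives a level within $0.2+\gamma\le0.3$ of the correct Boolean value. An operation followed by an amplifier thus implements a Boolean gate.

To *read* a mediator $B$, start from the bundle $(B,\dots,B)$ and apply $R$ amplifiers in succession. Choose each to be original or dual by an independent fair coin. Whatever the current level, at least one of the two types produces an encoding bundle, and both types preserve an encoded bit. So the probability that no operation fails and yet the final bundle encodes nothing is at most $2^{-R}$.

The *bit read* is $\xi=\mathbf 1\{\text{final level}>1/2\}$. For fixed choices and ranks in the reader, $\xi$ is nondecreasing in $B$. Write $\mathcal W$ for all the parent choices and coins in the construction. The estimator is given $\mathcal W$.

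For this proof, put
$$h=1/\lceil n^{1/(k+2)}\rceil,\qquad \rho_0=\frac h{20k(k+1)}.$$
Take $R=\lceil C_k'\ell\rceil$, with $C_k'$ large enough that
$$4d\,e^{-R\gamma^2/2}+2d\,2^{-R}\le\tfrac12\min\{1/r_0,\rho_0\}.\tag{7}$$

Each circuit input will use $k+1$ mediators and a reader. The circuit of Lemma 4.1 with $s\le\ell$ then needs at most $C_k3^s\ell^{12}$ mediators, for some $C_k\ge1$. Let $s$ be the largest integer with $C_k3^s\ell^{12}\le d$, so that $s\le\ell$. Assume for now that $s\ge1$, and let $g$ be the corresponding circuit. Pad the graph to $d$ nodes with isolated uniform mediators.

Let $q(w)$ be the probability that the bit read equals one when $B\sim K_w$, averaging over the choices and ranks in the reader. The function $q$ is affine. For $w\in\{0,1\}$, the initial bundle encodes $w$ with probability at least $1-\gamma$. With (7), this gives $q(0)\le0.1$ and $q(1)\ge0.9$. Thus $q$ has slope at least $0.8$, and $q(\bar w)=1/2$ for some $\bar w\in[0.4,0.6]$.

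**Step 3: the unknown mechanisms.** For each input $i$ of $g$, create $k$ new uniform roots $\boldsymbol Z_i$, a child $B_i$ with kernel $K_{w_i(\boldsymbol Z_i)}$, and a reader of $B_i$. The readers' final bundles are the inputs to the circuit.

Partition $[0,1]^k$ into cubes of side $h$. For signs $\omega_{i,b}\in\{-1,1\}$ and $\boldsymbol z$ in cube $b$, define
$$w_i(\boldsymbol z)=\bar w+\frac1{4k}\sum_{l=1}^k\Bigl(z_l-\frac12\Bigr)+\frac{\omega_{i,b}}{4k}\operatorname{dist}_\infty(\boldsymbol z,\partial b).$$
The function $\boldsymbol z\mapsto\omega_{i,b}\operatorname{dist}_\infty(\boldsymbol z,\partial b)$ is $1$-Lipschitz on all of $[0,1]^k$. So $w_i$ is nondecreasing and $1$-Lipschitz, with values in $[0.2,0.8]$.

Changing one sign changes $w_i$ by at most $h/(4k)$, on a set of volume $h^k$. Since $K_w=(1-w)K_0+wK_1$, data processing gives
$$\mathrm{KL}(K_w\,\|\,K_{w'})\le\frac{(w-w')^2}{w'(1-w')}.$$
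The two laws of the sample therefore have divergence at most $nh^{k+2}/(0.16\cdot16k^2)<0.1$. Their total variation distance is less than $1/2$.

As in Assouad's method, give the signs $\omega$ the uniform prior. Any guess of one sign is then wrong with probability at least $1/4$. Draw $\omega'$ from the posterior given the data and $\mathcal W$, conditionally independently of $\omega$. This is one such guess, so
$$\mathbb P(\omega_{i,b}\ne\omega'_{i,b})\ge1/4.\tag{8}$$

The likelihood factorizes over $i$ and involves $\omega_i$ only through the observations of $(\boldsymbol Z_i,B_i)$. The pairs $(\omega_i,\omega_i')$ are therefore independent and identically distributed, and they are independent of $(\mathcal W,\boldsymbol U)$. The marginal law of $\omega'$ is the prior.

**Step 4: two indistinguishable counterfactuals.** Run the network twice with the same $\mathcal W$ and $\boldsymbol U$, using signs $\omega$ and $\omega'$. Call the results $\boldsymbol X^\omega$ and $\boldsymbol X^{\omega'}$. The first is the true counterfactual. The two are exchangeable given everything available to the estimator. For any estimator of coordinate $j$, the triangle inequality gives
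$$2\,\mathbb E\bigl[|\widehat x_j-X_j^\omega|\,\big|\,\mathcal W\bigr]\ge\mathbb E\bigl[|X_j^\omega-X_j^{\omega'}|\,\big|\,\mathcal W\bigr].\tag{9}$$

Let $\xi_i$ and $\xi_i'$ be the bits read in the two runs. Averaging over $\mathcal W$, the pairs $(\xi_i,\xi_i')$ are independent and identically distributed. Each bit is fair, because $q$ is affine and $\mathbb Ew_i(\boldsymbol Z_i)=\bar w$. So $\xi'$ is obtained from the uniform vector $\xi$ by independent flips, with some probability $\rho$.

Given the roots and the signs, the two values of $B_i$ are ordered in the same way as $w_i$ and $w_i'$. The same is true of the bits read. Therefore
$$\rho=\mathbb E\,\bigl|q(w_i(\boldsymbol Z_i))-q(w_i'(\boldsymbol Z_i))\bigr|.$$
A uniform point in a cube of side $h$ has mean distance $h/(2(k+1))$ from its boundary. With (8), this yields
$$\frac12\ \ge\ \rho\ \ge\ 0.8\cdot\frac1{2k}\cdot\frac h{2(k+1)}\cdot\frac14\ =\ \rho_0 .$$

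By Lemma 4.1, $g(\xi)\ne g(\xi')$ with probability at least
$$\beta=\min\{1/r_0,\;3^{s/2}\rho_0\}.$$
By (7), except with probability $\beta/2$, no operation fails and every reader produces an encoding bundle, in both runs. With probability at least $\beta/2$, the output bundle thus encodes opposite bits in the two runs. Its two levels then differ by at least $0.8$. Since $\psi$ is $3$-Lipschitz,
$$\frac1R\sum_{j\in\text{output bundle}}\mathbb E|X_j^\omega-X_j^{\omega'}|\ge\frac{0.8}3\cdot\frac\beta2=\frac{2\beta}{15}.$$

For some output mediator $j$ and some value of $\mathcal W$, the right side of (9) is therefore at least $2\beta/15$. This choice does not depend on the estimator. Fix this value of $\mathcal W$. The chosen mediator has no children, so we may number it $d$. Every estimator then has Bayes risk at least $\beta/15$.

By maximality of $s$, we have $3^{s/2}\ge\sqrt{d/(3C_k)}\,\ell^{-6}$. Also $h\ge n^{-1/(k+2)}/2$. The stated bound follows.

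**Step 5: small graphs.** If $s<1$, then $\sqrt d\le\sqrt{3C_k}\,\ell^6$, so a lower bound of order $h$ suffices. Use a single mechanism from Step 3, with $\bar w=1/2$ and no reader, and let its child be $X_d$. The means of $K_w$ and $K_{w'}$ differ by $\frac23(1-\gamma)|w-w'|$. Equations (8) and (9) then give a risk of at least a constant multiple of $h/k^2$.

Finally, if $Y=X_d$, the outcomes add no information and $\delta^\dagger=\tau^\dagger=x_d^\dagger-x_d$. Since $x_d$ is observed, estimating either effect is equivalent to estimating $x_d^\dagger$. ∎

### B.7 Proof of Corollary 4.1

Substitute $d=\lfloor n^\alpha\rfloor$ in Theorems 4.1 and 4.2. Up to powers of $\log n$, both bounds are governed by $n^{\alpha/2-1/(k+2)}$. This tends to zero when $\alpha<2/(k+2)$ and to infinity when $\alpha>2/(k+2)$. ∎
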